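# Retrying Closes the Batching Gap in Reconnaissance Attacks on Known Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A social network that limits how often an account can act forces a reconnaissance attacker to send friend requests in batches. Li, Smith and Thai observed experimentally that the resulting loss nearly disappears once rejected requests may be retried. We determine how much of it survives in the worst case. We assume a known topology, unit costs, and independent responses whose acceptance probabilities are fixed, known and at least $q$.**

**We first show that every sequential strategy with $mk$ requests can be replayed in batches of $k$ distinct users, with exactly the same distribution of final friends. After $m+t$ batches, the replay has collected at least a $1-(1-q)^{t+1}$ fraction of the expected benefit. We then allow no extra batches. For fixed $q\in(0,1)$, and $m,k$ above a constant depending on $q$, the worst-case fraction of the sequential optimum lost is $\Theta\big(\frac1m(1+\sqrt{\log m/k})\big)$. If $m\to\infty$ and $k/\log m\to\infty$, it is asymptotic to $\frac1m\max_{r\in\mathbb N} r(1-q)^r$.**

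***Index Terms*—Adaptive Stochastic Optimization; Batching; Retries; Reconnaissance Attacks.**

## I. Introduction

In a reconnaissance attack, a socialbot befriends users in order to read what they and their neighbors share. Waiting for each response is slow, so Li, Smith and Thai [1] introduced the Max-Crawling problem, in which $K=mk$ requests are sent in $m$ batches of size $k$. To assess the vulnerability of a network, one needs to know how much this restriction weakens the attacker.

Their theory and their experiments suggest different answers. They state that a batch strategy keeps a $1-e^{-(1-1/e)^2}\approx0.33$ fraction of the sequential optimum. In their experiments, however, allowing retries removed almost all of the gap, although it did not help the sequential attacker. This raises a question: *do retries close the gap against every sequential strategy, and how fast?*

The difficulty is that a sequential strategy may choose each request using all earlier responses, and may abandon a user after any rejection. Such a decision tree has no evident parallelism. One could run it on private coins and then befriend the resulting set by retrying. But the real and simulated numbers of requests then typically differ by order $\sqrt K$. We instead recycle the real responses as the coins of the simulation, so that the discrepancy does not grow with time.

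Our contributions, for known topologies and independent responses with fixed probabilities at least $q$, are as follows.

- We give an algorithm, REPLAY, that parallelizes any sequential strategy exactly. Its overtime is independent of $m$ (Theorem 1). For $q=1/2$, six extra batches always recover 99% of the expected benefit.
- For fixed $q$ and no extra batches, we bound the lost fraction by $\frac1m\big(c_q+O(1/m+\sqrt{\log m/k})\big)$, where $c_q=\max_{r\in\mathbb N}r(1-q)^r$ (Theorem 2).
- We show that the constant $c_q$ is optimal (Theorem 3). The logarithmic term is also necessary once $k$ exceeds a constant (Theorem 4). Thus, for a given large number of batches, small batches can lose more than large ones.

**Related Work.** For independent items without retries, one batch keeps a $1-1/e$ fraction of the adaptive optimum, and this is tight [2]. For adaptive submodular objectives, polylogarithmically many batches give $1-1/e-\epsilon$ [3]. These guarantees, like that of [1], do not tend to 1. Block-adaptive policies [4], [5] do approach the optimum in stochastic knapsack, with additive profits and enlarged capacity; the construction in [5] uses $O(\epsilon^{-14})$ blocks. More recent work treats limited adaptivity in stochastic knapsack [6] and obtains sharp batching losses for top-$k$ selection [7]. We know of no earlier bound tending to 1 for coverage benefits with retries.

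Several of our tools are classical. Identity (2) is the discrete form of a factorization of the exponential law used in [8], [9]. Keeping the conditional law of a hidden state fixed is the idea behind [10], [11]. Our final phase is list scheduling [12], and our gadgets adapt Feige's partition systems [13].

**Organization.** Section II gives the model and Section III the algorithms. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. Problem Setting and the Need for Retries

### A. Network and Attacker Models

Fix $q\in(0,1)$. Each request to user $u$ is accepted independently with a known probability $q_u\in[q,1]$, and rejected requests may be repeated. Equivalently, $u$ accepts its $G_u$-th request, where the *clocks* $G_u\sim\mathrm{Geo}(q_u)$ on $\{1,2,\dots\}$ are independent.

A *sequential strategy* sends at most $K=mk$ requests and sees each response at once. A *batch strategy* contacts at most $k$ distinct users per round and sees their responses when the round ends.

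The final friend set $A$ yields benefit $f(A)$. In Max-Crawling, this is the sum of $B_f$ over friends, $B_{fof}\le B_f$ over other friends-of-friends, and $B_i$ over edges leaving friends. On a known topology it is a weighted coverage function.

Our upper bounds need only that $f$ is *XOS*, that is, a maximum of nonnegative additive functions. Then each set $S$ has *supporting weights* $w\ge0$ with $w(S)=f(S)$ and $w(A)\le f(A)$ for $A\subseteq S$. Every monotone submodular $f$ with $f(\emptyset)=0$ is XOS, with the marginal gains along any ordering of $S$ as weights.

### B. Preliminaries and Problem Definition

Write $f(\pi)$ for the expected benefit of a strategy $\pi$. Let $OPT_s$ be the sequential optimum and $OPT_b$ the optimum over $m$-round batch strategies.

**Definition 1** (Price of Batching)**.** *$\Lambda_q(m,k)$ is the supremum of $1-OPT_b/OPT_s$ over Max-Crawling instances with known topology, retries, and all $q_u\ge q$.*

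Constants in $O$, $\Omega$ and $\Theta$ depend only on $q$. The maximum defining $c_q$ is attained at $r_0=\lfloor1/q\rfloor$.

The *load* of a set $A$ is $\sigma(A)=\sum_{u\in A}1/q_u$. One request gains load with mean 1 and variance at most $1/q$. Suppose that a bounded number $n$ of requests are selected, each before its response is seen, and that they gain load $Z$. Orthogonality of martingale increments gives

$$\mathbb E(Z-n)^2\le \mathbb E[n]/q. \tag{1}$$

Our hard instances have more than $K$ users worth contacting. There we may assume that every batch is full: a strategy can fill spare slots with extra requests and continue to simulate its original behavior.

### C. Batching without Retries

For contrast, we first check that many rounds alone do not close the gap.

**Proposition 1.** *Forbid retries for both attackers, and let all $q_u=1/2$. There is an absolute constant $c>0$ such that, for every $m$ and every even $k$, some instance with known topology has $OPT_s\ge1-O(K^{-1/2})$ and $OPT_b\le1-c$.*

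*Proof.* Let $N=K/2$. The users are the non-root nodes of a complete $K$-ary tree of depth $N$. Mark each user of depth $t$ independently with probability $1/(N-t+1)$. Create one target for each marking, with its probability as benefit. A user points to the target if it is marked and none of its ancestors is.

Here and in Section V, we split each target into many copies of tiny benefit $B_f=B_{fof}$. Befriending targets directly then gains arbitrarily little, and we ignore it.

Each user covers weight $1/N$, and users on a common path cover disjoint sets. Trying the children of the latest friend therefore earns $\mathbb E\min\{1,\mathrm{Bin}(K,\frac12)/N\}=1-O(K^{-1/2})$.

Fix $A$ with $|A|\le2N$, and let $X$ count the users of $A$ covering a random target. Then $f(A)=\frac12(1+|A|/N-\mathbb E|X-1|)$. Let $p_v$ be the probability that the part of $A$ in the subtree of $v$ covers the target, given that no ancestor of $v$ is marked. Let $P$ be the path that always follows a child of largest $p_v$. Call a depth $t$ *shallow* if $N-t+1\ge N/16$, and consider the siblings of the shallow nodes of $P$.

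If one of them has $p_v>1/2$, then $\Pr[X\ge2]\ge1/64$. Otherwise their values $p_v\le1/2$ sum to at most $16|A|/N\le32$. With probability at least $4^{-32}$, independently of the marks on $P$, none of their subtrees can then cover the target. The first mark on $P$ is uniform on $P$, and if it is also shallow and outside $A$, then $X=0$. In both cases,

$$\mathbb E|X-1|\ge4^{-32}\big(|P\setminus A|/N-1/16\big).$$

Now pair the requests within each batch. A pair on a common path is *spoiled* if the upper user rejects and the lower accepts. Any other pair is spoiled if both accept. Each pair is spoiled with probability $1/4$, and then it meets $A\triangle P$ whichever path $P$ is. Since $\mathbb E|A|=N$, we get $\mathbb E|P\setminus A|=\frac12\mathbb E|A\triangle P|\ge N/8$, which proves the claim. □

## III. Parallel Replay Strategies

### A. Algorithm Overview

REPLAY runs a sequential strategy $\pi$ as a simulation and supplies the answers itself. Users who accept in the simulation join one of $k$ queues, where they are retried until they really accept.

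Each queue starts with a *placeholder*, a fictitious user with acceptance probability $q$. If $\pi$ would stop early, we pad it to $K$ steps with fictitious users of zero benefit and acceptance probability 1. All fictitious users respond by private coins.

**Algorithm 1: REPLAY**

1. Put one placeholder in each of the queues $Q_1,\dots,Q_k$.
2. Repeat $m$ times:
   - (a) Send a request to the head of every queue in parallel, and remove the heads that accept.
   - (b) For $j=1,\dots,k$, let $u$ be the next request of $\pi$. If $Q_j$ is empty, answer "accept". Otherwise answer "accept" with probability $(q_u-q)/(1-q)$ and "reject" with the remaining probability. On "accept", append $u$ to $Q_j$.
3. Repeat step 2(a) on the nonempty queues until all are empty.

The first iteration contacts only placeholders, so step 2 uses $m-1$ real rounds. We write $H$ for the simulated transcript and $S$ for its set of accepting users.

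### B. Budgeted Replay Procedure

Stopping REPLAY after $m$ rounds could miss the last users chosen by $\pi$, and these may be the most valuable. We therefore finish the simulation early and keep a random sample of $S$ in reserve. Let $a=\lceil2/q\rceil$ and $d=\lceil(24/q)\ln m\rceil$, with $m$ large enough that $a<d\le m/2$.

**Algorithm 2: B-REPLAY**

1. Call the first $ak$ steps of $\pi$ *early*. Among the other steps, choose a uniformly random set of $(d-a)k$ *deferred* steps. Both kinds are answered by private coins of bias $q_u$, starting with the early steps. Their accepting users form sets $S_0$ and $S_1$, respectively, and are never queued.
2. *Simulation phase.* Answer the remaining $(m-d)k$ steps by $m-d$ iterations of REPLAY, one per round, and complete the simulation. Whenever the head of a queue is a placeholder, use its real slot for a distinct pending user of $S_0$, if one is available.
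3. *Completion phase.* Take supporting weights $w$ for $S$, and order $S$ by nonincreasing $q_uw_u$. In each of the last $d$ rounds, contact the first $k$ pending users, or all of them if fewer remain.

Here a user of $S$ is *pending* until it really accepts. For submodular $f$, both algorithms run in polynomial time given access to $\pi$ and $f$.

## IV. Theoretical Performance Analysis

### A. Analysis of REPLAY

Let the *workload* $W_j$ be the sum of the remaining clocks in $Q_j$, including its placeholder. In the analysis, we subtract an iteration's request from $W_j$ just before the $j$-th answer of that iteration. This is harmless, because that answer inspects no other queue.

**Lemma 1.** *After each answer, the transcript has the law of a true run of $\pi$. Given the transcript, the workloads and the clocks of the users never yet queued are independent, with $W_j\sim\mathrm{Geo}(q)$ and $G_u\sim\mathrm{Geo}(q_u)$.*

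*Proof.* The claim holds initially. Suppose it holds when $\pi$ requests $u$ and queue $j$ answers. The queue is empty exactly when $W_j=1$, which has probability $q$. So the answer is "accept" with probability

$$q+(1-q)\frac{q_u-q}{1-q}=q_u.$$

Given "reject", the new workload is $W_j-1$ conditioned on $W_j>1$, which is $\mathrm{Geo}(q)$.

Given "accept", $W_j-1$ is 0 with probability $q/q_u$ and is $\mathrm{Geo}(q)$ otherwise. The independent clock $G_u$ is added to it. Let $\psi_p(z)=pz/(1-(1-p)z)$ be the generating function of $\mathrm{Geo}(p)$. The new workload has generating function

$$\Big(\frac q{q_u}+\Big(1-\frac q{q_u}\Big)\psi_q(z)\Big)\psi_{q_u}(z)=\frac q{q_u}\cdot\frac{1-(1-q_u)z}{1-(1-q)z}\,\psi_{q_u}(z)=\psi_q(z). \tag{2}$$

No other workload or clock is involved, so independence is preserved. □

**Theorem 1.** *For every sequential strategy $\pi$ with budget $mk$, the set $S$ produced by REPLAY is distributed as the friend set of $\pi$, and only users in $S$ are contacted. Let $A_t$ be the real friend set after $m+t$ rounds, where $t\ge0$. Then*

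$$\Pr[A_t=S\mid H]\ge\big(1-(1-q)^{t+1}\big)^k,$$

*and every XOS benefit satisfies*

$$\mathbb Ef(A_t)\ge\big(1-(1-q)^{t+1}\big)f(\pi).$$

*Proof.* The simulation ends after $m-1$ real rounds, and $Q_j$ empties $W_j$ rounds later. By Lemma 1, given $H$, the events $W_j\le t+1$ are independent and have probability $1-(1-q)^{t+1}$. This proves the first bound. It also shows that each $u\in S$ lies in $A_t$ with at least that conditional probability. The second bound follows from $f(A_t)\ge w(A_t)$. □

No factor independent of $m$ and $k$ is better: take one user with $q_u=q$, set $m=1$, and let $k\to\infty$.

### B. Analysis of B-REPLAY

**Lemma 2.** *Let $P$ be a prefix of the order used in the completion phase. Given that its pending load at the start of the phase is $y$, its expected pending load at the end is at most $\phi(y)+\sqrt{dk/q}$, where*

$$\phi(y)=\max_{0\le r\le d}(1-q)^r\big(y-(d-r)k\big).$$

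*This also holds conditionally on the whole simulation phase.*

*Proof.* Let $\tau\le d$ be the number of rounds that begin with at least $k$ pending users in $P$. These rounds come first, and all their requests go to $P$. By (1), the pending load after them is $y-\tau k+\zeta$ with $\mathbb E|\zeta|\le\sqrt{dk/q}$. Each later round contacts every pending user of $P$, which multiplies the expected load by at most $1-q$. Take $r=d-\tau$. □

**Theorem 2.** *Fix $q$, and let $m\ge2$ and $k\ge1$. For every XOS benefit and every sequential $\pi$ with budget $mk$, some $m$-round batch strategy has expected benefit at least $f(\pi)-\lambda\,OPT_s$, where*

$$\lambda=\frac1m\Big(c_q+O\Big(\frac1m+\sqrt{\frac{\log m}k}\Big)\Big).$$

*In particular, $\Lambda_q(m,k)\le\lambda$.*

*Proof.* The claim is trivial for bounded $m$, so let $m$ be large and run B-REPLAY. Privately answered steps preserve the invariant of Lemma 1. Hence the lemma holds for each fixed choice of deferred steps, and $H$ is independent of that choice.

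Let $M\subseteq S$ be the set of users still pending at the end. Put

$$\epsilon=\frac{d-a}{m-a}\le\frac dm,\qquad \mathcal E=\sqrt{dk}+\frac km.$$

*Step 1: the load outside the reserve.* When the simulation phase ends, let $Q$ be the queued users of $S$ and $S_0'$ the pending users of $S_0$. We claim that

$$\mathbb E\big(\sigma(Q)+\sigma(S_0')-ak\big)^+=O(\mathcal E). \tag{3}$$

By memorylessness, $\sigma(Q)$ is at most the conditional expectation of $\sum_jW_j$ given everything observed. Jensen's inequality and Lemma 1 give $\mathbb E(\sigma(Q)-k/q)^+=O(\sqrt k)$.

The number $\ell$ of placeholder slots is a sum of $k$ independent $\mathrm{Geo}(q)$ variables capped at $m-d$. So $\mathbb E|\ell-k/q|=O(\mathcal E)$. Suppose that $n\le\ell$ of these slots are used and that they gain load $Z$.

If $n<\ell$, then at some time fewer than $k$ users of $S_0$ were pending, so $\sigma(S_0')\le k/q\le ak-k/q$. If $n=\ell$, then $\sigma(S_0')=\sigma(S_0)-\ell-(Z-n)$. By (1), both $\mathbb E|\sigma(S_0)-ak|$ and $\mathbb E|Z-n|$ are $O(\sqrt k)$. Thus $\mathbb E(\sigma(S_0')-ak+k/q)^+=O(\mathcal E)$, and (3) follows.

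*Step 2: long prefixes.* Condition on $H$, and let $P$ be a prefix with $\sigma(P)\ge K/8$. Put $x=\min\{1,\sigma(P)/((m-a)k)\}$.

The load $\sigma(S_1\cap P)$ is a sum of $(d-a)k$ numbers in $[0,1/q]$ sampled without replacement. Its variance is $O(dk)$, and its mean is

$$\epsilon\,\sigma(P\setminus S_0)\le(d-a)kx+\epsilon\,\big|\sigma(S\setminus S_0)-(m-a)k\big|.$$

By (1), the last term has expectation $O(\epsilon\sqrt K)=O(\mathcal E)$ over $H$.

Let $y\le\sigma(Q)+\sigma(S_0')+\sigma(S_1\cap P)$ be the pending load of $P$ when the completion phase starts, and let $y_0=ak+(d-a)kx$. Together with (3), we obtain $\mathbb E[(y-y_0)^+\mid H]\le\eta(H)$. Here $\eta$ does not depend on $P$, and $\mathbb E\eta=O(\mathcal E)$.

For $r\le d-a$,

$$y_0-(d-r)k=k\big(r-(d-a)(1-x)\big)\le krx.$$

The terms of $\phi(y_0)$ with larger $r$ are at most $kd(1-q)^{d-a}=O(k/m)$. So $\phi(y_0)\le c_qkx+O(k/m)$. Since $\phi$ is nondecreasing and 1-Lipschitz, Lemma 2 yields

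$$\mathbb E[\sigma(M\cap P)\mid H]\le\sigma(P)\Big(\frac{c_q}{m-a}+\frac{8\eta(H)+O(\mathcal E)}K\Big). \tag{4}$$

*Step 3: short prefixes.* Now let $\sigma(P)<K/8$. The number of requests to $P$ in the completion phase is at most

$$\Gamma=\sum_jW_j+\sum_{u\in S_0}G_u+\sum_{u\in S_1\cap P}G_u.$$

Given $H$ and the deferred steps, the summands are independent by Lemma 1. For $G\sim\mathrm{Geo}(p)$ with $p\ge q$,

$$\mathbb Ee^{qG/2}\le\psi_p\Big(\frac1{1-q/2}\Big)=\frac p{p-q/2}\le1+\frac qp\le2.$$

Any $i$ given steps are all deferred with probability at most $\epsilon^i$. Expanding the product therefore gives

$$\mathbb E[e^{q\Gamma/2}\mid H]\le2^{(a+1)k}\prod_{u\in P}\Big(1+\frac{\epsilon q}{q_u}\Big)\le2^{(a+1)k}e^{qdk/8}.$$

Hence $\Pr[\Gamma\ge dk/2\mid H]\le(2^{a+1}m^{-3})^k\le m^{-2}$.

A user in $M\cap P$ either was passed over in at least $d/2$ rounds, which forces $\Gamma\ge dk/2$, or rejected more than $d/2$ requests in this phase. The latter has probability at most $(1-q)^{d/2}\le m^{-2}$. Thus

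$$\mathbb E[\sigma(M\cap P)\mid H]\le2\sigma(P)/m^2. \tag{5}$$

*Step 4: from load to benefit.* The sets $P_\rho=\{u\in S:q_uw_u>\rho\}$ are prefixes, and

$$w(M)=\int_0^\infty\sigma(M\cap P_\rho)\,d\rho,\qquad f(S)=\int_0^\infty\sigma(P_\rho)\,d\rho.$$

Moreover, $f(S)=O(OPT_s)$ always. Indeed, $S$ splits into $O(1)$ parts of at most $qK/2$ users. By Markov's inequality, any one part can be befriended within $K$ requests with probability at least $1/2$. So each part is worth at most $2\,OPT_s$, and $f$ is subadditive.

Integrating (4) and (5) and averaging over $H$ now gives

$$\mathbb Ew(M)\le\frac{c_q}{m-a}f(\pi)+O\Big(\frac1{m^2}+\frac{\mathcal E}K\Big)OPT_s\le\lambda\,OPT_s.$$

The benefit collected is at least $f(S)-w(M)$. □

### C. Generalization

**Delayed Topology.** Let the graph be random and independent of the responses. Suppose that $\pi$ consults a friend's neighborhood only $jk$ or more requests after that friend accepts, for some integer $j\ge1$.

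Condition on the graph, and consider an ideal run of REPLAY in which these neighborhoods are supplied for free. Lemma 1 applies to it. A real attacker can follow this run whenever every queued user is befriended within $j$ rounds. That can fail only if one of the $K$ workloads created by the answers exceeds $j$. So the real and ideal runs agree with probability at least $1-K(1-q)^j$.

## V. Worst-Case Evaluations

We now construct Max-Crawling instances that match Theorem 2. They may be exponentially large. Every user has $q_u=q$. Put $\alpha=(1-q)^{r_0}$ and $N=qK$.

### A. Gadgets

A *gadget* has a center $\mu$, a spread $1\le\Delta\le\mu/3$, and a bonus $h$. For each integer $n\in[\mu-\Delta,\mu+\Delta]$ it contains a separate set $M_n$ of $n$ users, called an *option*. Let $L$ be the least option size. Then $L\ge2\mu/3$, and all sizes are at most $2L$.

For each tuple $(i_n)\in\prod_nM_n$ there is a target, with an edge from every $i_n$. The targets have equal benefits that sum to $h+\alpha L$. A user in $M_n$ has $B_f=\alpha(1-L/n)$, and all other benefits are zero.

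We require $h\ge(1-\alpha)L$, and call the gadget *light* if equality holds. A single user of a light gadget is worth at most 1.

For a set $A$ of option users, let $z_n=|A\cap M_n|/n$. The number $X$ of them that cover a random target is a sum of independent Bernoulli$(z_n)$ variables. The gadget's benefit is

$$(h+\alpha L)\Pr[X\ge1]+\alpha|A|-\alpha L\,\mathbb EX=h+\alpha|A|-\delta(A),$$

where the *deficit* is

$$\delta(A)=h\Pr[X=0]+\alpha L\,\mathbb E(X-1)^+.$$

A single complete option has deficit zero. For a disjoint union of gadgets, let $\delta$ be the total deficit and $U=\sum h+\alpha N$. A strategy that uses all $K$ requests has expected benefit

$$U-\mathbb E\delta(A). \tag{6}$$

In particular, $OPT_s\le U$. In each gadget, call an option $M_*$ with the largest fraction $z_*$ the *leading* option.

**Lemma 3.** *In each gadget, $L(1-z_*)\le|A\triangle M_*|=O(\delta(A))$.*

*Proof.* The first inequality is immediate. Let $\beta=\mathbb E|X-1|$ and $z=\sum_nz_n$. Then $|z-1|\le\beta$ and $\delta(A)\ge\min\{\alpha,1-\alpha\}L\beta$. We check that $1-z_*\le16\beta$ by cases.

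1. If $z\ge2$, then $\beta\ge1$.
2. If $z<2$ and $z_*\le1/2$, then $\Pr[X=0]\ge4^{-z}\ge1/16$.
3. If $z_*>1/2$, conditioning on the other options gives $\Pr[X\ne1]\ge1-z_*$.

Hence $|A\triangle M_*|\le2L\big((1-z_*)+(z-z_*)\big)\le66L\beta$. □

A sequential attacker can use the choice of option to cancel its past luck. Consider $R$ identical light gadgets, and ignore the budget for now. Let $T$ denote the number of requests sent so far, and let $D_i=qT-i\mu$ after $i$ gadgets. The *steering plan* next chooses the option whose size is nearest to $\mu-D_i$, and retries its users until all accept.

**Lemma 4.** *There are constants $C_0,\tau_0>0$ such that, if $\mu^{-1/2}\le\tau\le\tau_0$ and $\Delta\ge C_0\tau\mu$, then $\mathbb Ee^{\tau|D_i|}\le e^{C_0\tau^2\mu}$ for all $i\le R$. This remains true if $\nu\le L$ users of the last option are postponed and $D_R=qT-(R\mu-\nu)$.*

*Proof.* We have $D_{i+1}=D_i+n-\mu+\xi$, where $\xi$ is a sum of at most $2\mu$ independent centered variables $qG_u-1$. So

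$$|D_{i+1}|\le(|D_i|-\Delta)^++1+|\xi|.$$

For small $\tau_0$, and since $\tau^2\mu\ge1$, the conditional expectation of $e^{\tau(1+|\xi|)}$ is at most $F=e^{C_1\tau^2\mu}$ for a constant $C_1$. Therefore

$$\mathbb Ee^{\tau|D_{i+1}|}\le F\big(1+e^{-\tau\Delta}\,\mathbb Ee^{\tau|D_i|}\big).$$

With $C_0=C_1+1$, we have $e^{\tau\Delta}\ge e^{C_0\tau^2\mu}\ge2F$. Induction gives $\mathbb Ee^{\tau|D_i|}\le2F$. □

### B. Optimality of the Constant

**Theorem 3.** *For fixed $q$, $\Lambda_q(m,k)\ge\frac1m\big(c_q-O(k^{-1/3}+1/m)\big)$.*

*Proof.* We may assume that $m$ and $k$ are large. Take $R=\lceil N/k^{4/3}\rceil$ light gadgets with $\mu=N/R=\Theta(\min\{N,k^{4/3}\})$ and $\Delta=C_0\sqrt\mu$. Then $U\le N$.

*Sequential attacker.* Lemma 4 with $\tau=\mu^{-1/2}$ gives $\mathbb E|D_R|=O(\sqrt\mu)$. The steering plan has deficit zero and makes $N+\mathbb ED_R$ friends in expectation. Cutting it off at $K$ requests removes at most $D_R^+/q$ friends, each worth at most 1. So $OPT_s\ge U-O(\sqrt\mu)$.

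*Batch attacker.* Let $A'$ be the friend set after $m-r_0$ rounds and $A$ the final set. Since $\alpha r_0=c_q$,

$$\mathbb Ef(A')=U-c_qqk-\mathbb E\delta(A').$$

We claim that, given the first $m-r_0$ rounds, the expected further gain is at most $\delta(A')+O(k^2/\mu)$. This is clear if $\delta(A')\ge r_0k$. Otherwise, Lemma 3 gives $1-z_*=O(k/\mu)$ for $A'$ in every gadget. The gain then has three sources.

1. Friend benefits contribute $O(k\Delta/L)=O(k/\sqrt\mu)$, which is $O(k^2/\mu)$.
2. A user outside the leading options covers new target weight at most $1-z_*$. Such users contribute $O(k^2/\mu)$ in total.
3. An uncovered target has exactly one neighbor in the leading option. That user receives at most $r_0$ more requests, so it accepts with probability at most $1-\alpha$. In each gadget this contributes at most $(1-\alpha)L\Pr[X=0]$, which is at most the gadget's deficit.

This proves the claim, so $OPT_b\le U-c_qqk+O(k^2/\mu)$. Finally, $\sqrt\mu+k^2/\mu=O(k^{2/3}+k/m)$ and $OPT_s\le qmk$. □

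### C. Necessity of the Logarithmic Term

We add one very valuable gadget, which offers the only fine correction of the attacker's luck. A batch attacker must commit to one of its options $\Omega(\log m)$ rounds before the end. A sequential attacker can wait longer.

**Theorem 4.** *For fixed $q$ there is $k_0$ such that $\Lambda_q(m,k)=\Omega\big(\frac1m\sqrt{\log m/k}\big)$ whenever $m,k\ge k_0$.*

*Proof.* By Theorem 3, we may assume $k\le\ln m$. Let $\theta>0$ be a small constant, fixed at the end. We take $m$ and $k$ large in terms of $q$ and $\theta$. Until the last line, implicit constants do not depend on $\theta$. Set

$$t=\Big\lfloor\frac{\theta\ln m}{24\ln(1/(1-q))}\Big\rfloor,\qquad b=tk,\qquad\nu=\lceil\theta b\rceil.$$

Take one *heavy* gadget with center $\nu$, spread $\nu/3$ and bonus $m$. Add $R=\lfloor(N-\nu)/(3b)\rfloor$ light gadgets with center $\mu=(N-\nu)/R\in[3b,6b]$ and spread $\mu/3$. Every light option has at least $2b$ users, and $U=O(K)$.

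*Sequential attacker.* Steer through the light gadgets, postponing $\nu$ users of the last one. Then complete the heavy option whose size $n$ is nearest to $\nu-D_R$. Finally, befriend the postponed users.

Lemma 4 with $\tau=\nu/(8C_0\mu)$ gives

$$\Pr[|D_R|>\nu/4]\le e^{-\nu^2/(64C_0\mu)}\le1/m,$$

where the last step uses that $k$ is large. With $\tau=\mu^{-1/2}$, it gives $\mathbb ED_R^2=O(\mu)$. The error $\zeta=D_R+n-\nu$ satisfies $|\zeta|\le|D_R|$ always, and $|\zeta|\le1$ when $|D_R|\le\nu/4$. By Cauchy–Schwarz, $\mathbb E|\zeta|=O(1)$.

When the heavy option is completed, $qT=N-\nu+\zeta+\xi$, where $\xi$ is a sum of $n\le2\nu$ centered variables $qG_u-1$. This happens within the budget except with probability $1/m+e^{-\Omega(\nu)}\le2/m$. At the end of the plan, $\mathbb E|qT-N|=O(\sqrt\nu)$.

Cutting the plan off at $K$ requests thus costs $O(1)$ in expectation in the heavy gadget, and $O(\sqrt\nu)$ in the light ones. As in Theorem 3,

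$$OPT_s\ge U-O(\sqrt\nu). \tag{7}$$

*Batch attacker.* Condition on the first $m-t$ rounds, with friend set $A'$. Let $L$ and the fractions $z_n$ refer to the heavy gadget and to $A'$. We show by cases that the final set $A$ has $\mathbb E\delta(A)=\Omega(\sqrt b)$.

*Case 1: some $z_n>1/2$.* Let $I$ be the union of the leading options for $A$. Let $I'$ be the union of the options that contain more than $\sqrt b$ users of $A'$.

Suppose that $|A\triangle I|\le\sqrt b$. Then $I'\subseteq I$. The heavy option with $z_n>1/2$ lies in $I'$, so it is the heavy option of $I$. Each light option in $I$ contains at least $2b-\sqrt b-b>\sqrt b$ users of $A'$. Hence $I=I'$, and $\big||A|-|I'|\big|\le\sqrt b$.

But $I'$ is already determined, while $|A|-|A'|\sim\mathrm{Bin}(b,q)$. By the central limit theorem, the last inequality fails with probability $\Omega(1)$. Lemma 3 then gives $\mathbb E\delta(A)=\Omega(\sqrt b)$.

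*Case 2: $\sum_nz_n\ge2$.* Then $\delta(A)\ge\alpha L\ge\sqrt b$.

*Case 3: all $z_n\le1/2$ and $\sum_nz_n<2$.* At least $1/16$ of the heavy targets are uncovered. Choose one of them uniformly, unknown to the attacker. Its neighbors $i_n$ are independent and uniform on the sets $M_n\setminus A'$, each of size at least $L/2$.

Consider a modified run in which these neighbors always reject. Let $Y$ count the requests they receive in the last $t$ rounds. A transcript in which they all reject has true probability equal to its modified probability times $(1-q)^Y$. So the target stays uncovered with probability

$$\mathbb E(1-q)^Y\ge(1-q)^{\mathbb EY},$$

where the expectations refer to the modified run.

In these rounds at most $b$ users are contacted. So at most $4b/L$ options have more than $L/4$ of their users contacted. In any option, each of the first $L/4$ users contacted is its $i_n$ with conditional probability at most $4/L$. The expected number of neighbors contacted is therefore at most $8b/L\le12/\theta$.

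Each neighbor receives at most $t$ requests, so $\mathbb EY\le12t/\theta$ and $(1-q)^{\mathbb EY}\ge m^{-1/2}$. The bonus is $m$, so $\mathbb E\delta(A)\ge\sqrt m/16\ge\sqrt b$.

By (6), the three cases give $OPT_b\le U-\Omega(\sqrt b)$. Choose $\theta$ so that the error in (7) is at most half of this deficit. Then $\Lambda_q(m,k)=\Omega(\sqrt b/K)$, as claimed. □

Theorems 2–4 together give the following.

**Corollary 1.** *Fix $q\in(0,1)$. For all $m,k$ above a constant depending on $q$,*

$$\Lambda_q(m,k)=\Theta\Big(\frac1m\Big(1+\sqrt{\frac{\log m}k}\Big)\Big).$$

*If $m\to\infty$ and $k/\log m\to\infty$, then*

$$m\,\Lambda_q(m,k)\to\lfloor1/q\rfloor(1-q)^{\lfloor1/q\rfloor}.$$

*Both statements remain true if the supremum in Definition 1 is taken over all XOS benefits.*

## VI. Conclusion

On a known network with independent responses and acceptance probabilities bounded below, retries reduce the worst-case price of batching to about $1/m$. They also allow any sequential attack to be reproduced exactly in parallel. In this setting, forcing an attacker into many batches offers little protection unless repeated requests are limited too.

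For batch sizes between 2 and $k_0$, we prove only the upper bound. Our results do not cover strategies that react immediately to newly revealed edges, or acceptance probabilities that change with mutual friends.

## References

[1] X. Li, J. D. Smith, and M. T. Thai, "Adaptive reconnaissance attacks with near-optimal parallel batching," in *Proc. ICDCS*, 2017.

[2] A. Asadpour and H. Nazerzadeh, "Maximizing stochastic monotone submodular functions," *Management Science*, 2016.

[3] H. Esfandiari, A. Karbasi, and V. Mirrokni, "Adaptivity in adaptive submodularity," in *Proc. COLT*, 2021.

[4] A. Bhalgat, A. Goel, and S. Khanna, "Improved approximation results for stochastic knapsack problems," in *Proc. SODA*, 2011.

[5] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," in *Proc. STOC*, 2013.

[6] Z. Barak and I. Talgam-Cohen, "Stochastic knapsack: Semi-adaptivity gaps and improved approximation," arXiv:2602.24042.

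[7] X. Zhang, J. Li, Y. Li, Y. Liu, Z. Ma, T. Huo, and S. Song, "The price of batching in top-k selection," arXiv:2612.48209.

[8] D. P. Gaver and P. A. W. Lewis, "First-order autoregressive gamma sequences and point processes," *Advances in Applied Probability*, 1980.

[9] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Transactions on Information Theory*, 1996.

[10] L. C. G. Rogers and J. W. Pitman, "Markov functions," *Annals of Probability*, 1981.

[11] J. A. Fill and M. Huber, "The randomness recycler: A new technique for perfect sampling," in *Proc. FOCS*, 2000.

[12] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell System Technical Journal*, 1966.

[13] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, 1998.
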